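# Global Optimality Conditions of SINR-Guaranteed Power Minimization in Large Correlated MIMO Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint single-stream precoder and combiner design is studied for signal-to-interference-plus-noise-ratio (SINR)-guaranteed power minimization (SGPM) in multicell multiple-input multiple-output (MIMO) networks. The known forward-backward (FB) conditions are shown to be insufficient for optimality in general. Necessary and sufficient conditions are then derived for Kronecker Rayleigh channels with $N$ antennas per base station, $O(N)$ users, and bounded numbers of cells and user antennas. The correlation matrices satisfy uniform bounds, and the targets must be attainable on average with bounded powers. If each receive correlation matrix has a top eigenvalue gap of order at least $N^{-1/7}$, then, with high probability for large $N$, there is exactly one local minimum up to phases. It is characterized by the FB conditions and one scalar test per user. A distributed FB algorithm with exact inner loops converges to it from almost every initialization, with an eventual linear rate. Without the gap, all local minima are asymptotically optimal when the number of users is proportional to $N$.**

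***Index Terms*—MIMO network, power minimization, global optimality, forward-backward iteration, concentration of measure.**

## I. Introduction

Dense cellular networks must give every user a prescribed link quality in the presence of strong interference. A standard design rule is to minimize the total transmit power under one SINR constraint per user. With fixed receive combiners, this problem is solved by uplink-downlink duality or second-order cone programming (SOCP) [2]–[4]. Optimizing the combiners as well makes it strongly NP-hard, even with two antennas per node [5, Theorem 3].

Joint design therefore relies on alternating updates [6]–[8]. Shi, Razaviyayn, Hong, and Luo [9] proved that the limit points of such updates satisfy the Karush-Kuhn-Tucker (KKT) conditions. They also observed, as had the authors of [7], that different initializations almost always give the same power. To our knowledge, this observation has not been explained by a global optimality theorem. The large-system analyses of power minimization in [10]–[12] concern single-antenna users, for whom this non-convexity is absent.

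Xiong, Kim, Love, and Perrins [1] derived FB fixed-point conditions for the multicell problem and built a distributed algorithm on them. Their Theorem 3 asserts that solving these conditions gives a global optimum. Their Theorem 5 asserts convergence to a stationary point. The first assertion needs additional hypotheses: Section III gives a strict local minimum that satisfies the conditions and uses arbitrarily more power than the optimum.

In this paper, we prove a corrected form of that optimality theorem for large single-stream Kronecker Rayleigh networks. Under boundedness, load, and eigenvalue gap assumptions, the FB conditions together with a per-user test are, with high probability, equivalent to both local and global optimality. In the same setting, we strengthen the stationarity guarantees of [1], [9] to convergence to the global optimum. Interference need not be weak, and the users may outnumber the base station (BS) antennas. For one cell without transmit correlation, the load may be any fixed fraction below one of the feasibility limit.

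The proof compares the derivatives of a random objective with their means, an approach developed for empirical risks in [13]. Here the number of variables is of order $N$, and a direct comparison is too weak to control every user. We proceed in two stages. A first estimate confines all local minima to a set of small metric entropy. A sharper estimate on that set then yields strong convexity.

Section II presents the model and preliminaries, and Section III the optimality conditions. Sections IV and V treat the algorithm and its convergence. Section VI discusses practical aspects, and Section VII concludes. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $(\cdot)^*$ is the conjugate transpose, and $\succeq$ is the semidefinite order. Vector inequalities are entrywise. For a family $X=(X_k)$ of scalars, vectors, or matrices, $|X|_q$ is the $\ell_q$ norm of $(\|X_k\|)_k$. The family is $m$-sparse if at most $m$ members are nonzero. We write $\phi(x)=x/(1+x)$. The positive constants $c,C$ depend only on the parameter $\kappa$ below and may change between lines. The relation $a\lesssim b$ means $a\le(\log N)^Cb$ for $N\ge N_0(\kappa)$.

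## II. System Model and Preliminaries

### A. System Model

There are $L$ BSs with $N$ antennas and $n$ users with $M$ antennas. User $k$ receives one stream from BS $\ell(k)$. The channel from BS $\ell$ to user $k$ is $H_{k\ell}$, and $H_k=H_{k,\ell(k)}$. The noise variance is one. With precoders $x_k\in\mathbb C^N$, unit combiners $U_k\in\mathbb C^M$, and targets $\xi_k>0$, the SGPM problem is

$$
\min_{x,U}\ \sum_k\|x_k\|^2\quad\text{subject to}\quad
\frac{|U_k^*H_kx_k|^2}{1+\sum_{j\ne k}|U_k^*H_{k,\ell(j)}x_j|^2}\ge\xi_k,\ \forall k. \tag{1}
$$

Designs that differ only in the phases of the $x_k$ and $U_k$ are identified. The optimal value is $P^\star$.

A design with nonzero precoders is an *FB solution* if there are positive multiples $y_k$ of $U_k$ such that, for all $k$,

$$
\Big(I+\sum_{j\ne k}H_{k,\ell(j)}x_jx_j^*H_{k,\ell(j)}^*-\xi_k^{-1}H_kx_kx_k^*H_k^*\Big)y_k=0, \tag{2}
$$

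$$
\Big(I+\sum_{j\ne k}H_{j,\ell(k)}^*y_jy_j^*H_{j,\ell(k)}-\xi_k^{-1}H_k^*y_ky_k^*H_k\Big)x_k=0. \tag{3}
$$

These are conditions (9) and (12) of [1]. They imply its trace conditions (10) and (13).

We use the Kronecker model

$$
H_{k\ell}=R_k^{1/2}Z_{k\ell},\qquad Z_{k\ell}=N^{-1/2}W_{k\ell}\Theta_{k\ell}^{1/2}. \tag{4}
$$

The entries of all $W_{k\ell}$ are independent $\mathcal{CN}(0,1)$, while $R_k\succ0$ and $\Theta_{k\ell}\succeq0$ are deterministic. The factor $N^{-1/2}$ only fixes the unit of power.

Put $Z_k=Z_{k,\ell(k)}$, $B_k=R_k^{-1}$, and $b_k(v)=v^*B_kv$. Let $b_{k,1}\le b_{k,2}$ be the two smallest eigenvalues of $B_k$, and let $g_k=b_{k,2}-b_{k,1}$. Let $a_k$ be a unit eigenvector for $b_{k,1}$, that is, a dominant eigenvector of $R_k$.

In the backward direction, write $w_k=R_k^{1/2}y_k=\sqrt{\omega_k}\,u_k$ with $\|u_k\|=1$, and put $p_k=\log\omega_k$. Define

$$
h_{j\ell}=Z_{j\ell}^*w_j,\quad h_k=h_{k,\ell(k)},\quad
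\Sigma_\ell=I+\sum_jh_{j\ell}h_{j\ell}^*,\quad
\tau_k(w)=h_k^*\Sigma_{\ell(k)}^{-1}h_k .
$$

The uplink minimum mean square error (MMSE) of user $k$ is $1-\tau_k$. Its uplink SINR equals $\xi_k$ exactly when $\tau_k=\phi_k:=\phi(\xi_k)$. We write $\boldsymbol\phi=(\phi_k)_k$.

For a fixed $\kappa\ge2$, we consider three assumptions.

- **(A1) Bounds.** $L\le\kappa$, $2\le M\le\kappa$, and $n\le\kappa N$. The targets and the eigenvalues of each $R_k$ lie in $[1/\kappa,\kappa]$. Also, $\|\Theta_{k\ell}\|\le\kappa$ and $\operatorname{tr}\Theta_{k,\ell(k)}\ge N/\kappa$.
- **(A2) Load.** For some deterministic $\omega^\circ\in(0,\kappa]^n$, we have $\mathbb E\,\tau(w)\ge\boldsymbol\phi$ when $\|w_k\|^2=\omega_k^\circ$ for all $k$.
- **(A3) Gap.** $g:=\min_kg_k\ge N^{-1/7}$.

By unitary invariance, the expectation in (A2) does not depend on the directions $u_k$. Thus (A2) is a condition on a network of single-antenna users. An explicit sufficient condition is given in Section IV-B.

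### B. Inverse-Positive Matrices

The Jacobian $A=\partial\tau/\partial p$ satisfies

$$
A_{kj}=\delta_{kj}\tau_k-|h_k^*\Sigma_{\ell(k)}^{-1}h_{j,\ell(k)}|^2,\qquad
(A\mathbf 1)_k=h_k^*\Sigma_{\ell(k)}^{-2}h_k. \tag{5}
$$

We need a quantitative form of the inverse-positivity criterion used in [1].

*Lemma 1:* Let $A\in\mathbb R^{n\times n}$ have nonpositive off-diagonal entries, with $A\mathbf 1\ge\alpha\mathbf 1$ for some $\alpha>0$. Then $A^{-1}$ exists, is entrywise nonnegative, and has row sums at most $1/\alpha$. If the off-diagonal entries are also at least $-\beta/n$, then the column sums and the spectral norm of $A^{-1}$ are at most $(1+\beta/\alpha)/\alpha$.

*Proof:* Strict diagonal dominance gives inverse-positivity [1, Lemma 1], and hence $A^{-1}\mathbf 1\le\mathbf 1/\alpha$. The nonnegative vector $v=A^{-T}\mathbf 1$ therefore has sum at most $n/\alpha$. Thus
$$\alpha v_j\le A_{jj}v_j=1+\sum_{k\ne j}|A_{kj}|v_k\le1+\beta/\alpha.$$
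The spectral norm is at most the geometric mean of the largest row and column sums. ∎

### C. Reduction to the Combiners

We regard $u=(u_k)$ as a point of the compact manifold $\mathcal M=(\mathbb{CP}^{M-1})^n$. It represents the combiners $U_k\propto R_k^{-1/2}u_k$. The next lemma restates uplink-downlink duality and the KKT analysis of [2]–[4], [9] in the form we need.

*Lemma 2:* Suppose that for every $u$ the equation $\tau=\boldsymbol\phi$ has a positive solution $\omega(u)$. Then this solution is unique and real analytic in $u$. At this solution, define

$$
\lambda=A^{-T}(w_k^*B_kw_k)_k,\qquad x_k=\sqrt{\lambda_k}\,\Sigma_{\ell(k)}^{-1}h_k, \tag{6}
$$

$$
J_k=B_k+\sum_jZ_{k,\ell(j)}x_jx_j^*Z_{k,\ell(j)}^*,\qquad r_k=J_kw_k-\sqrt{\lambda_k}\,Z_kx_k .
$$

1. The precoders (6) are the unique optimal ones for $u$. Their total power is $P(u)=\sum_k\omega_k(u)b_k(u_k)$.
2. We have $w_k^*r_k=0$. Along $u_k(t)=e^{tX_k}u_k$, with each $X_k$ skew-Hermitian, the derivative at $t=0$ is
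$$P'=2\operatorname{Re}\sum_k(X_kw_k)^*r_k. \tag{7}$$
3. FB solutions correspond exactly to critical points of $P$, with the precoders (6). Every local minimum of (1) uses these precoders and gives a local minimum of $P$.

*Proof:* See Appendix A.

## III. Optimality Conditions

### A. The FB Conditions Alone Are Insufficient

Consider two cells with one user each, $M=N=2$, and $\xi_1=\xi_2=1$. For $\Gamma>1$, let

$$
H_{11}=H_{22}=\begin{pmatrix}1&0\\0&\Gamma\end{pmatrix},\quad
H_{12}=2\Gamma\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
H_{21}=2\Gamma\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

The choice $x_k=y_k=(1,0)^T$ satisfies (2)–(3), is optimal for both subproblems of [1], and has power $2$. Pointing all filters along $(0,1)^T$ requires only $2/\Gamma^2$.

The first design is even a strict local minimum. Take $U_k\propto(1,\eta_k)^T$ and $x_k\propto(1,\zeta_k)^T$, and put $z_1=\zeta_1-\bar\eta_2$ and $z_2=\zeta_2+\bar\eta_1$. Note that $\sum_k\bar\eta_k\zeta_k=\sum_k\bar\eta_kz_k$. To second order, the least feasible power exceeds $2$ by

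$$
\sum_{k=1}^2\big(|\eta_k|^2+|\zeta_k|^2-2\Gamma\operatorname{Re}\bar\eta_kz_k+4\Gamma^2|z_k|^2\big)\ge\sum_{k=1}^2\big(\tfrac34|\eta_k|^2+|\zeta_k|^2\big).
$$

Hence the sufficiency part of [1, Theorem 3] fails for general channels, and adding second-order conditions does not restore it.

### B. Necessary and Sufficient Conditions

Below, *with high probability* means with probability at least $1-\exp(-N^{1/4})$, for all $N\ge N_0(\kappa)$.

***Theorem 1:*** Assume (4) and (A1)–(A3). With high probability, problem (1) has exactly one optimal design, and the following statements about a design are equivalent.

1. It is a global minimum of (1).
2. It is a local minimum of (1).
3. It is an FB solution and
$$U_k^*R_kU_k\ge\frac{2}{b_{k,1}+b_{k,2}},\quad\forall k. \tag{8}$$

At every other FB solution, the Hessian of $P$ has a negative eigenvalue.

*Proof:* See Appendices B and C.

The threshold in (8) is the harmonic mean of the two largest eigenvalues of $R_k$. Each user can therefore apply the test without exchanging information.

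### C. Channels Without an Eigenvalue Gap

***Theorem 2:*** Assume (4), (A1), and (A2). With high probability, the targets are feasible for every choice of combiners, and every local minimum of (1) has power at most

$$\Big(1+\frac{(\log N)^C}{\sqrt n}\Big)P^\star .$$

If each $R_k$ is a multiple of the identity, this bound holds for $P(u)$ at every $u$, and hence for every FB solution.

*Proof:* See Appendices B and C.

The last case includes the i.i.d. fading model simulated in [1].

## IV. Distributed SGPM

### A. FB Iteration Structure

We use the single-stream filter and power updates of [1], with the backward pair repeated until it converges. The resulting outer iteration is the MMSE-SOCP method of [6], [7], in the dual form of [9]. Our contribution is its global guarantee.

**Algorithm 1: Distributed FB SGPM**

Initialize the combiners, and repeat the following outer iteration.

1. *Backward loop.* Each BS computes the uplink MMSE filters of its users. Each user multiplies its uplink power by the ratio of its target to its uplink SINR. Repeat until convergence.
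2. *Forward power loop.* Use these filters as precoding directions. Run the Jacobi recursion for the downlink powers until convergence.
3. *Combiner update.* Each user adopts its normalized downlink MMSE combiner.

The algorithm uses local covariance matrices and scalar feedback, as in [1]. Under the hypothesis of Lemma 2, Step 1 iterates a standard interference function that has a fixed point, so it converges to that point [14]. Up to diagonal scaling, Step 2 is the Jacobi recursion for $A^T$. It converges because $A$ is strictly diagonally dominant. These two steps produce (6), so the outer iteration is

$$u_k^+\propto J_k^{-1}Z_kx_k\propto w_k-J_k^{-1}r_k. \tag{9}$$

### B. Feasibility Condition

*Proposition 1:* Assume (A1) with $\Theta_{k\ell}=\beta_{k\ell}I$ and $\beta_{k,\ell(k)}=1$. Suppose that, for a fixed $\delta\in(0,1)$,

$$\sum_{k=1}^n\frac{\beta_{k\ell}\xi_k}{1+\beta_{k\ell}\xi_k}\le(1-\delta)N,\quad\forall\ell. \tag{10}$$

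Then (A2) holds for $N\ge N_0(\kappa,\delta)$, with $\kappa$ replaced by $4\kappa/\delta$.

*Proof:* See Appendix D.

Condition (10) has the effective-bandwidth form of Tse and Hanly [15]. With $\beta_{k\ell}=1$ and 0 dB targets, it admits $2(1-\delta)N$ users.

For $L=1$, it is necessary apart from the margin $\delta$. Indeed, feasibility and the Cauchy-Schwarz inequality give $\phi_k<x_k^*(\sum_jx_jx_j^*)^\dagger x_k$, where $\dagger$ denotes the pseudoinverse. Summing gives $\sum_k\phi_k<N$.

## V. Convergence Analysis

***Theorem 3:*** Assume (4) and (A1)–(A3). With high probability, Algorithm 1 with exact inner loops has the following properties.

1. From the initialization $U_k=a_k$, it converges to the global optimum, and every outer iteration satisfies
$$P(u^+)-P^\star\le\Big(1-\frac{g}{(\log N)^C}\Big)\big(P(u)-P^\star\big). \tag{11}$$
2. From every initialization outside a set of measure zero, it converges to the global optimum, and (11) holds from some iteration onward.

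*Proof:* See Appendix E.

Within this channel model, the second statement establishes the independence from initialization observed in [7], [9].

## VI. Practical Aspects

### A. Filters With Several Columns

In [1], filters may have $d>1$ columns, and the SINR is a ratio of squared Frobenius norms. On the event of Theorem 2, this does not change the optimal value.

To see this, note that if a ratio of sums reaches $\xi_k$, then one column of the combiner reaches $\xi_k$ by itself. Let $u$ represent these columns. Apply the lower bound of Appendix A to each precoder column and sum. The total power is at least $P(u)$, and equality forces all precoders to have rank one. Thus rank-$d$ filters cannot attain $P^\star$. They approach it by perturbing the single-stream optimum after slightly raising its powers. Per-stream SINR constraints and rate constraints are different problems and are not covered here.

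### B. Scope of the Guarantees

The results are asymptotic, and the proof gives no practical value of $N_0$. Under (A3), the proof also shows that the optimal combiners approach the $a_k$ as $N$ grows. Theorems 1 and 3 go beyond this approximation by identifying and reaching the exact optimum of the realized channel.

## VII. Conclusions

For large single-stream Kronecker Rayleigh networks satisfying (A1)–(A3), the FB conditions and one local test characterize the global SGPM optimum with high probability. The distributed iteration reaches this optimum from almost every initialization. Without (A3), we proved only the approximate optimality in Theorem 2. Whether the local minimum is unique for i.i.d. fading at proportional load remains open.

## Appendix A: Proof of Lemma 2

Solvability implies $h_k\ne0$. By (5) and Lemma 1, $A$ and its averages along segments in $p$ are invertible. This gives uniqueness, and the implicit function theorem gives analyticity. Inverse-positivity gives $\lambda>0$.

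The $k$th constraint of (1) can be written as

$$\frac{|h_k^*x_k|^2}{\phi_k}\ge\sum_j|h_{k,\ell(j)}^*x_j|^2+w_k^*B_kw_k. \tag{12}$$

Since $\tau_k=\phi_k$, the Cauchy-Schwarz inequality bounds the left side by $x_k^*\Sigma_{\ell(k)}x_k$. Sum over $k$ and cancel the double sums to obtain $\sum_k\|x_k\|^2\ge P(u)$. Equality holds exactly when $x_k\propto\Sigma_{\ell(k)}^{-1}h_k$ and all constraints are tight. By (5), tightness is the linear system defining $\lambda$. This proves part 1.

Equality in (12) gives $w_k^*J_kw_k=\lambda_k\phi_k$. Also $w_k^*Z_kx_k=\sqrt{\lambda_k}\phi_k$, so $w_k^*r_k=0$. With $\lambda$ held fixed, the identity $d\Sigma^{-1}=-\Sigma^{-1}(d\Sigma)\Sigma^{-1}$ gives

$$d\Big(\sum_kw_k^*B_kw_k-\lambda^T\tau\Big)=2\operatorname{Re}\sum_k(dw_k)^*r_k.$$

Along $w(u)$, the vector $\tau$ is constant, and the radial part of $dw_k$ contributes nothing. This proves (7).

Equation (3) is equivalent to $\tau_k=\phi_k$ and $x_k\propto\Sigma_{\ell(k)}^{-1}h_k$. Equation (2) forces equality in (12), and then reduces to $r_k=0$. Thus FB solutions correspond to critical points.

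Finally, fix $u$ and the phases of the $h_k^*x_k$. Problem (1) is then a convex second-order cone program, so a local minimum must use (6). Continuity of these precoders shows that $u$ locally minimizes $P$. ∎

## Appendix B: Uniform Estimates

We assume (A1) and (A2), and set

$$\rho=N^{3/20},\qquad m=\lceil N^{13/20}\rceil,\qquad\varepsilon=N^{-1/6}.$$

Let $\mathcal W$ be the set of $w$ with $1/\log N\le\|w_k\|^2\le\log N$ for all $k$, and let $\mathcal B$ be the corresponding box of vectors $p$. Choose phases so that $a_k^*u_k=\cos\theta_k$ with $\theta_k\in[0,\pi/2]$. Then $D(u)=|\theta|_2$ is the distance from $u$ to $a=(a_k)$ in $\mathcal M$.

### 1) Deterministic bounds

Stack $Z_{1\ell},\dots,Z_{n\ell}$ into $G_\ell$. Let $\mathcal E$ be the event that, for all indices,

$$\|G_\ell\|\le C,\qquad Z_kZ_k^*\succeq I/(2\kappa),\qquad\|Z_{k\ell}Z_{j\ell}^*\|\le N^{-1/3}\quad(j\ne k). \tag{13}$$

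The rows of $G_\ell$ are independent Gaussian vectors with covariance at most $(\kappa/N)I$. The usual net bound for the norm, and Bernstein's inequality for the entries of $G_\ell G_\ell^*$ [16], give $\Pr(\mathcal E^c)\le\exp(-cN^{1/3})$.

Identify a family $X$ of $M\times M$ matrices with a block-diagonal matrix, and a real vector with a family of scalar blocks. Put $\partial_Xf(w)=\frac{d}{dt}f(e^{tX}w)|_{t=0}$. For $s\in\{0,1,2\}$ and $X_0\in\mathbb R^n$, define the real-multilinear forms

$$T_s(w;X_0,\dots,X_s)=\partial_{X_1}\cdots\partial_{X_s}(X_0^T\tau)(w).$$

In particular, $\mu^TA\pi=T_1(w;\mu,\pi/2)$ for real vectors $\mu,\pi$.

Let $Y=\operatorname{diag}(w_kw_k^*)$, and let $E_\ell$ project onto the blocks of cell $\ell$. Then

$$X_0^T\tau=\sum_\ell\operatorname{tr}(X_0E_\ell YG_\ell\Sigma_\ell^{-1}G_\ell^*),\qquad\Sigma_\ell=I+G_\ell^*YG_\ell .$$

We have $\partial_XY=XY+YX^*$ and $\partial_X\Sigma_\ell^{-1}=-\Sigma_\ell^{-1}G_\ell^*(\partial_XY)G_\ell\Sigma_\ell^{-1}$. Hence $T_s$ is a sum of boundedly many traces of products. Each product contains each $X_i$, or its adjoint, exactly once. On $\mathcal E$, for $w\in\mathcal W$, all other factors have spectral norm $\lesssim1$.

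Hölder's inequality for traces therefore gives, for exponents in $\{1,2,\infty\}$,

$$|T_s|\lesssim\prod_i|X_i|_{q_i},\qquad
|T_s(w)-T_s(w')|\lesssim|w-w'|_q\prod_i|X_i|_{q_i}. \tag{14}$$

In each bound, the reciprocals of the exponents that appear must sum to one. The second bound follows by changing one factor at a time and using $\Sigma^{-1}-\Sigma'^{-1}=\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}$. For two realizations $Z,Z'$ in $\mathcal E$, the same argument gives, for every $i\le s$,

$$|T_s(Z)-T_s(Z')|\lesssim\|Z-Z'\|_F\,|X_i|_2\prod_{j\ne i}|X_j|_\infty. \tag{15}$$

### 2) Conditional means

A bar on $\tau$, $A$, or $T_s$ denotes expectation conditional on $\mathcal E$. The bounds (14) also hold for $\bar T_s$.

Multiplying all $Z_{k\ell}$ of one user on the left by a common unitary matrix preserves both their law and $\mathcal E$. Thus $\bar\tau$ depends only on $p$, and

$$\bar T_s=0\quad\text{if }s\ge1\text{ and }X_s\text{ is skew-Hermitian}. \tag{16}$$

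On $\mathcal E$ and $\mathcal W$, (5) and (13) give $A\mathbf 1\gtrsim\mathbf 1$. The same holds for $\bar A$. For $j\ne k$ and $\ell=\ell(k)$, the Sherman-Morrison formula gives

$$|h_k^*\Sigma_\ell^{-1}h_{j\ell}|\le|h_k^*(\Sigma_\ell-h_{j\ell}h_{j\ell}^*)^{-1}h_{j\ell}|.$$

For fixed $w$, the vector $h_{j\ell}$ is independent of the other factors on the right. The second moment of that side is therefore $\lesssim1/N$, and conditioning on $\mathcal E$ at most doubles it. Hence $0\le-\bar A_{kj}\lesssim1/N$.

By Lemma 1, every average $\tilde A$ of matrices $\bar A(p)$, $p\in\mathcal B$, has a nonnegative inverse whose row sums, column sums, and spectral norm are $\lesssim1$. In particular, for $p,p'\in\mathcal B$,

$$\bar\tau(p)-\bar\tau(p')=\tilde A(p-p'),\qquad\tilde A^{-1}\ge0,\qquad\|\tilde A^{-1}\|\lesssim1. \tag{17}$$

Let $p^0$ minimize $|\bar\tau(p)-\boldsymbol\phi|_2$ on $\mathcal B$. Define the deterministic quantities

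$$w_k^0=e^{p_k^0/2}a_k,\qquad\hat\lambda(u)=\bar A(p^0)^{-T}\big(e^{p_k^0}b_k(u_k)\big)_k,\qquad\lambda^0=\hat\lambda(a).$$

Then $|\hat\lambda(u)|_\infty\lesssim1$ and $|\hat\lambda(u)-\lambda^0|_2\lesssim D(u)$.

### 3) Concentration

*Lemma 3:* With high probability, $\mathcal E$ holds and, for all $w\in\mathcal W$, all arguments, and all $i\le s\le2$,

$$|T_s-\bar T_s|\lesssim|X_i|_2\prod_{j\ne i}|X_j|_\infty. \tag{18}$$

The right side may be multiplied by $\sqrt{m/N}$ whenever $w-w^0,X_1,\dots,X_s$ are $m$-sparse and $X_0$ is either $m$-sparse or equal to $\lambda^0$.

*Proof:* Normalize each norm on the right to one and fix the parameters. By (15), $T_s$ is a Lipschitz function of $W$ on $\mathcal E$, with constant at most $\Lambda/\sqrt N$, where $\Lambda=(\log N)^C$. Extend it to all $W$ with the same constant.

By Gaussian concentration [16, Theorem 5.2.2], the extension differs from its mean by more than $\Lambda t$ with probability at most $2e^{-cNt^2}$. Its mean differs from $\bar T_s$ by at most $C\Lambda/\sqrt N$, because $\Pr(\mathcal E)\ge1/2$.

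The normalized parameter set has an $N^{-2}$-net in $|\cdot|_\infty$ of size $\exp(CN\log N)$. The sparse parameter set has one of size $\exp(Cm\log N)$, including the choice of supports. Apply a union bound with $t=C\sqrt{\log N}$ and $t=C\sqrt{m\log N/N}$, respectively. The failure probability is at most $e^{-m}$.

By (14) and $|\cdot|_1\le n|\cdot|_\infty$, passing from a net point to an arbitrary parameter costs $\lesssim1/N$. ∎

In the rest of this appendix, and in Appendices C and E, we work on the event of Lemma 3.

### 4) Powers and multipliers

*Lemma 4:* The hypothesis of Lemma 2 holds. For all $u$, we have $c\le\omega_k(u)\le C$ and

$$|p(u)-p^0|_2\lesssim1,\qquad\|A^{-1}\|\lesssim1,\qquad|\lambda(u)|_\infty\lesssim1, \tag{19}$$

$$|w(u)-w^0|_2+|\lambda(u)-\lambda^0|_2\lesssim1+D(u). \tag{20}$$

*Proof:* Fix $u$. For a given $k$, write $z_j=Z_{j,\ell(k)}^*u_j$ and

$$Q_k=I+\sum_{j\ne k}\omega_jz_jz_j^*,\qquad\mathcal I_k(\omega)=\frac{\xi_k}{z_k^*Q_k^{-1}z_k}.$$

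Then $\tau_k=\phi(\xi_k\omega_k/\mathcal I_k(\omega))$, and $\mathcal I_k\ge c$ by (13). Brouwer's theorem gives a point $p\in\mathcal B$ with
$$\omega_k=\min\{\log N,\mathcal I_k(\omega)\},\quad\forall k.$$
At this point, $\tau\le\boldsymbol\phi$. We show that the cap $\log N$ is inactive.

The vector $p^\circ=\log\omega^\circ$ lies in $\mathcal B$, since $\phi_k\le\mathbb E\tau_k\le\kappa\omega_k^\circ$. By (A2), $\bar\tau(p^\circ)\ge\boldsymbol\phi-\Pr(\mathcal E^c)\mathbf 1$. By (18), $|\tau-\bar\tau|_2\lesssim1$. Thus $\bar\tau(p)-\bar\tau(p^\circ)\le v$ for a vector with $|v|_2\lesssim1$. Equation (17) gives $p-p^\circ\le\tilde A^{-1}v$. Consequently, the positive part of $\omega-\omega^\circ$ satisfies $|(\omega-\omega^\circ)_+|_1\lesssim\sqrt N$.

Using (13), we obtain

$$z_k^*Q_kz_k\le\|z_k\|^2+\kappa\|G_{\ell(k)}z_k\|^2+N^{-2/3}|(\omega-\omega^\circ)_+|_1\le C.$$

Hence $z_k^*Q_k^{-1}z_k\ge\|z_k\|^4/(z_k^*Q_kz_k)\ge c$, so $\mathcal I_k(\omega)\le C<\log N$. This proves $\tau=\boldsymbol\phi$ and $c\le\omega_k\le C$.

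By the choice of $p^0$, we have $|\bar\tau(p)-\bar\tau(p^0)|_2\le2|\bar\tau(p)-\boldsymbol\phi|_2\lesssim1$. The first bound in (19) follows from (17).

Next, (18) gives

$$|(A-\bar A)\pi|_2+|(A-\bar A)^T\pi|_2\lesssim|\pi|_\infty. \tag{21}$$

If $A\pi=v$, Lemma 1 gives $|\pi|_\infty\lesssim|v|_2$. The identity $\bar A\pi=v+(\bar A-A)\pi$ then gives $|\pi|_2\lesssim|v|_2$. Thus $\|A^{-1}\|\lesssim1$.

Finally,

$$A^T(\lambda-\hat\lambda)=\big((\omega_k-e^{p_k^0})b_k(u_k)\big)_k+\big(\bar A(p^0)-\bar A(p)\big)^T\hat\lambda+\big(\bar A(p)-A\big)^T\hat\lambda.$$

Each term has $\ell_2$ norm $\lesssim1$, by the bound on $p-p^0$, (14), and (21). Therefore $|\lambda-\hat\lambda(u)|_2\lesssim1$. The remaining claims follow from the properties of $\hat\lambda$ and from $|u-a|_2\le D(u)$. ∎

### 5) Derivatives of the total power

Fix $u$ and a skew-Hermitian family $X$. We compare $P(e^{tX}u)$ with the function

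$$f(t)=\sum_k\omega_k(u)\,b_k(e^{tX_k}u_k),$$

in which the powers are frozen. Primes denote derivatives at $t=0$.

*Lemma 5:* For every $u$,

$$|P'-f'|\lesssim|X|_2,\qquad|P''-f''|\lesssim|X|_2|X|_\infty. \tag{22}$$

If $D(u)\le\rho$, then

$$|P'-f'|\le\varepsilon|X|_1,\qquad|P''-f''|\le\varepsilon|X|_2^2. \tag{23}$$

*Proof:* Fix $w=w(u)$ and $\lambda=\lambda(u)$. Let $F(t,\pi)$ be the Lagrangian $\sum_kw_k^*B_kw_k-\lambda^T(\tau-\boldsymbol\phi)$ evaluated at $e^{tX+\pi/2}w$. Then $P(e^{tX}u)=F(t,\pi(t))$, where $\pi(t)=p(e^{tX}u)-p(u)$.

By (6), $F_\pi(0,0)=0$. Differentiating $\tau=\boldsymbol\phi$ gives $\pi'=-A^{-1}\partial_X\tau$, so $|\pi'|_2\lesssim|\partial_X\tau|_2\lesssim|X|_2$ by (14) and (19). In
$$P''=F_{tt}+2F_{t\pi}\pi'+F_{\pi\pi}[\pi',\pi'],$$
the last two terms are bounded using (14). This gives

$$P'-f'=-T_1(w;\lambda,X),\qquad|P''-f''|\lesssim|T_2(w;\lambda,X,X)|+|X|_2|\partial_X\tau|_2. \tag{24}$$

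By (16) and (18), $|\partial_X\tau|_2\lesssim|X|_\infty$. The same two equations bound the other terms of (24) and prove (22).

Now let $D(u)\le\rho$. Obtain $\tilde w$ from $w$ by keeping the $m$ blocks farthest from $w^0$ and resetting the others to those of $w^0$. Obtain $\tilde\lambda$ from $\lambda$ and $\lambda^0$ in the same way. By (20),

$$|w-\tilde w|_\infty+|\lambda-\tilde\lambda|_\infty\lesssim\rho/\sqrt m\le N^{-7/40}.$$

Moreover, $\tilde\lambda$ is the sum of $\lambda^0$ and an $m$-sparse vector, each with $\ell_\infty$ norm $\lesssim1$. Note also that $\sqrt{m/N}\le2N^{-7/40}$.

Suppose $X$ has one nonzero block. By (14), replacing $(w,\lambda)$ by $(\tilde w,\tilde\lambda)$ changes $T_1$ by $\lesssim N^{-7/40}|X|_1$. The sparse part of Lemma 3, with (16), bounds the new value by the same order. Summing over blocks proves the first bound in (23), since $7/40>1/6$.

For the second bound, consider the bilinear forms
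$$(\mu,X)\mapsto T_1(w;\mu,X),\qquad(X,X')\mapsto T_2(w;\lambda,X,X'),$$
with $X,X'$ skew-Hermitian. Give both arguments unit $\ell_2$ norm. Split each into its $m$ largest blocks and a remainder, whose $\ell_\infty$ norm is at most $m^{-1/2}$.

Every term containing a remainder is $\lesssim m^{-1/2}$, by (16) and (18). In the term with two sparse arguments, replace $(w,\lambda)$ by $(\tilde w,\tilde\lambda)$. By (14), this costs $\lesssim N^{-7/40}$. The sparse part of Lemma 3 bounds what remains by the same order.

Both forms therefore have norm $\lesssim N^{-7/40}$. The first controls $|\partial_X\tau|_2$, so (24) completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2

Write $u_k=a_k\cos\theta_k+v_k\sin\theta_k$, with a unit vector $v_k\perp a_k$. Put

$$d_k=b_k(v_k)-b_{k,1}\ge g_k,\qquad\Delta_k=b_k(u_k)-b_{k,1}=d_k\sin^2\theta_k.$$

For real $\nu_k$, the matrix $X_k=\nu_k(a_kv_k^*-v_ka_k^*)$ has norm $|\nu_k|$ and changes $\theta_k$ at rate $-\nu_k$. Thus

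$$f'=-\sum_k\omega_kd_k\nu_k\sin2\theta_k,\qquad f''=2\sum_k\omega_kd_k\nu_k^2\cos2\theta_k. \tag{25}$$

Let $S=\{k:\theta_k>\pi/3\}$. On $S$, we have $\cos2\theta_k<-1/2$. Outside $S$, we have $\sin2\theta_k\ge\sin\theta_k$.

At a critical point, take $\nu_k=d_k\sin2\theta_k$ in (22) to obtain

$$\sum_kd_k^2\sin^22\theta_k\lesssim1. \tag{26}$$

If the Hessian is also positive semidefinite, take $\nu$ to be the indicator of $S$ to obtain

$$\sum_{k\in S}d_k\lesssim|S|^{1/2}. \tag{27}$$

### 1) Proof of Theorem 2

Feasibility follows from Lemmas 2 and 4. By compactness, $P$ has a minimizer $u^\star$, and $P^\star\ge cn$. By (19), $|\omega(u)-\omega(u^\star)|_1\lesssim\sqrt n$. Since $P^\star\ge\sum_k\omega_k(u^\star)b_{k,1}$,

$$P(u)-P^\star\lesssim\sqrt n+\sum_k\Delta_k.$$

At a local minimum, (26) and (27) give
$$\sum_k\Delta_k\le\sum_{k\notin S}d_k\sin2\theta_k+\sum_{k\in S}d_k\lesssim\sqrt n.$$
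If all $R_k$ are multiples of the identity, then $\Delta_k=0$ for every $u$. Both claims follow. ∎

### 2) Localization

Assume (A3) from now on, and define

$$\mathcal U=\{u:\ D(u)\le\rho/3,\ \ \Delta_k\le g_k/4\ \text{for all }k\}.$$

Since $b_k(u_k)=1/(U_k^*R_kU_k)$, the test (8) says that $\Delta_k\le g_k/2$ for all $k$. It forces $S$ to be empty.

Let $u$ be a critical point that passes (8) or has a positive semidefinite Hessian. In the latter case, (27) gives $|S|\lesssim g^{-2}$. In both cases, (26) then gives $D(u)\lesssim1/g$. Since $1/7<3/20$, we have $D(u)<\rho/3$, so (23) applies.

Now rotate one user at a time. If the Hessian is positive semidefinite and $k\in S$, then (23) and (25) give $\omega_kd_k\le\varepsilon$. This is impossible, because $\omega_kd_k\ge cg$ and $\varepsilon=o(g)$. Hence $S$ is empty in both cases. The first bound in (23) yields

$$\Delta_k\le d_k\sin2\theta_k\le C\varepsilon<g_k/4.$$

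Thus $u$ lies in the interior of $\mathcal U$. In particular, so does $u^\star$.

### 3) Strong convexity

Let $u,u'\in\mathcal U$. Join them by the shortest geodesic $u(t)=e^{tX}u$, $0\le t\le1$, where $\chi_k=\|X_k\|$ is the angle between the lines of $u_k$ and $u_k'$. In $\mathcal U$ we have $\theta_k\le\pi/6$, so $\chi_k\le\pi/3$. The triangle inequality gives $D(u(t))\le\rho$.

For $\chi_k>0$, let $\mu_k$ be half the trace of the compression of $B_k$ to the plane spanned by $u_k,u_k'$. Eigenvalue interlacing gives $\mu_k\ge b_{k,1}+g_k/2$. The function $\psi(t)=b_k(u_k(t))-\mu_k$ satisfies $\psi''=-4\chi_k^2\psi$ and $\psi(0),\psi(1)\le-g_k/4$. Therefore

$$\psi(t)=\frac{\psi(0)\sin(2\chi_k(1-t))+\psi(1)\sin(2\chi_kt)}{\sin2\chi_k}\le-\frac{g_k}{4},$$

and $\psi''\ge g_k\chi_k^2$. Applying (23) at each point of the geodesic gives $P''(t)\ge(cg-\varepsilon)|X|_2^2$. Hence

$$P(u')\ge P(u)+P'(0)+cg|X|_2^2. \tag{28}$$

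Thus $u^\star$ is the only critical point in $\mathcal U$. It passes (8). By the localization step, every critical point that passes (8) or has a positive semidefinite Hessian equals $u^\star$. Together with Lemma 2, this proves Theorem 1. ∎

## Appendix D: Proof of Proposition 1

Take $\omega_j^\circ=t\xi_j$ with $t=4/\delta$, and fix a BS $\ell$. Write $h_{j\ell}=\sqrt{t\xi_j\beta_{j\ell}}\,z_j$, where the $z_j$ are independent $\mathcal{CN}(0,I/N)$. Put

$$\mu=N^{-1}\operatorname{tr}\Sigma_\ell^{-1},\qquad q_j=z_j^*(\Sigma_\ell-h_{j\ell}h_{j\ell}^*)^{-1}z_j.$$

Given the other vectors, $q_j$ has variance at most $1/N$. Removing $h_{j\ell}$ changes the trace of the inverse by at most one. Hence $\mathbb E|q_j-\mu|\le2/\sqrt N$.

The function $\phi$ is 1-Lipschitz and satisfies $\phi(\alpha x)\le\max(1,\alpha)\phi(x)$. Thus (10) and Markov's inequality give, with probability tending to one,

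$$1-\mu=\frac1N\sum_j\phi(t\xi_j\beta_{j\ell}q_j)\le\max(1,t\mu)(1-\delta)+\delta/4.$$

If $t\mu\le1+\delta/4$, this implies $\mu\ge\delta/2$ and hence $t\mu\ge2$, a contradiction. So $t\mu>1+\delta/4$ with probability tending to one. Uniformly over the users of cell $\ell$,

$$\mathbb E\tau_k=\mathbb E\phi(t\xi_kq_k)\ge\phi\big((1+\delta/4)\xi_k\big)-o(1)\ge\phi_k$$

for large $N$. ∎

## Appendix E: Proof of Theorem 3

### 1) Decrease of the objective

Let $\gamma_k^+$ be the downlink SINR after the combiner update, with the precoders unchanged. Since $w_k^*r_k=0$ and $w_k^*J_kw_k=\lambda_k\phi_k$,

$$\phi(\gamma_k^+)=x_k^*Z_k^*J_k^{-1}Z_kx_k=\phi_k+r_k^*J_k^{-1}r_k/\lambda_k.$$

Multiply the power of each precoder by $\xi_k/\gamma_k^+\le1$. The design remains feasible, because interference cannot increase. Moreover,

$$\xi_k/\gamma_k^+\le\phi_k/\phi(\gamma_k^+)\le1-r_k^*J_k^{-1}r_k/\lambda_k.$$

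We have $\|x_k\|^2=\lambda_k(A\mathbf 1)_k$. Also, $\sum_{j:\ell(j)=\ell}x_jx_j^*\preceq|\lambda|_\infty I$ by (6), so $\|J_k\|\lesssim1$. Consequently, for every $u$,

$$P(u)-P(u^+)\ge\sum_k(A\mathbf 1)_k\,r_k^*J_k^{-1}r_k\gtrsim|r|_2^2. \tag{29}$$

For $u\in\mathcal U$, apply (28) with $u'=u^\star$, and use $|P'(0)|\le C|r|_2|X|_2$ from (7). This gives $P(u)-P^\star\le C|r|_2^2/g$. Thus (11) holds throughout $\mathcal U$.

### 2) Initialization at $a$

We show that all iterates remain in $\mathcal U$. Integrate the first bound in (22) along the geodesic from $a$ to any $u$. Each $b_k$ is nondecreasing on this geodesic, so

$$P(u)-P(a)\ge c\sum_k\Delta_k-(\log N)^CD(u)\ge cgD(u)^2-(\log N)^CD(u).$$

By (29), every iterate has $P(u)\le P(a)$. Hence $D(u)\lesssim1/g$, and $D(u)\le\rho/3$.

It remains to preserve $\Delta_k\le g_k/4$. Fix $u\in\mathcal U$ and $k$, and drop the index $k$. Put $b=b_k(u_k)$ and $e=r-(B-bI)w$. The vector $e$ is orthogonal to $w$, so (7) and (23) give

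$$\|e\|\le C\varepsilon. \tag{30}$$

Let $z=J^{-1}r$. Since $J\succeq B\succeq I/\kappa$,

$$(w-z)^*(B-bI)(w-z)\le-z^*Jz+2\operatorname{Re}z^*e\le-\|z\|^2/\kappa+2\|z\|\|e\|.$$

If $\|z\|\ge2\kappa\|e\|$, the update does not increase $\Delta_k$. Otherwise $\|z\|\le C\varepsilon$, so $\|(B-bI)w\|=\|Jz-e\|\lesssim\varepsilon$. Since $|a_k^*(B-bI)u_k|=\Delta_k\cos\theta_k$ and $\theta_k\le\pi/6$, we obtain $\Delta_k\lesssim\varepsilon$. The updated value is at most $\Delta_k+C\|z\|\lesssim\varepsilon$, which is below $g_k/4$.

Thus (11) holds at every iteration. Equation (28), based at $u^\star$, gives convergence of the iterates. This proves part 1.

### 3) Convergence from every initialization

We use the Łojasiewicz argument of [17]. Its constants may depend on the channel realization. Let $P_t$ be the power at iteration $t$, and let $P_\infty$ be its limit.

Since $P$ is analytic on a compact manifold, the Łojasiewicz gradient inequality gives $c_1>0$ and $\vartheta\in(0,1)$ such that $|r|_2\ge c_1|P-P_\infty|^\vartheta$ whenever $P$ is near $P_\infty$. With (29) and concavity, this yields

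$$(P_t-P_\infty)^{1-\vartheta}-(P_{t+1}-P_\infty)^{1-\vartheta}\ge c_2|r^{(t)}|_2$$

for some $c_2>0$ and all large $t$. If $P_t=P_\infty$, both sides vanish by (29). Hence $\sum_t|r^{(t)}|_2<\infty$. By (9), each step has length at most $C|r^{(t)}|_2$. Every orbit therefore converges to a critical point.

### 4) Avoidance of the other critical points

We follow the stable-manifold strategy of [18]. Since (9) is not known to be a local diffeomorphism everywhere, we give the details.

At a critical point $u$, use the coordinates $u_k+\eta_k$ with $\eta_k\perp u_k$, and the inner product $\langle\eta,\eta'\rangle=\operatorname{Re}\sum_k\omega_k\eta_k^*\eta_k'$. Let $\mathcal H$ be half the Hessian of $P$. By (7), $(r_k/\sqrt{\omega_k})_k$ is half the gradient. Thus the Jacobian of (9) is $I-\mathcal K\mathcal H$, where $\mathcal K$ is block diagonal and $\mathcal K_k$ is the compression of $J_k^{-1}$ to $u_k^\perp$.

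Since $\mathcal K$ is positive definite, this Jacobian is diagonalizable with real eigenvalues. By Theorem 1, it has an eigenvalue greater than one whenever $u\ne u^\star$.

At $u^\star$, the Jacobian is nonsingular. Indeed, $r=0$ and (30) give $|u_k^*B_k\eta_k|\le C\varepsilon\|\eta_k\|$. The Schur complement formula and $J_k\succeq B_k$ give

$$\eta_k^*\mathcal K_k^{-1}\eta_k=\min_{\zeta\in\mathbb C}(\eta_k+\zeta u_k)^*J_k(\eta_k+\zeta u_k)\ge\eta_k^*B_k\eta_k-C\varepsilon^2\|\eta_k\|^2.$$

On the other hand, (23) with $X_k=\eta_ku_k^*-u_k\eta_k^*$ gives

$$\langle\eta,\mathcal H\eta\rangle\le\sum_k\omega_k\eta_k^*\big(B_k-b_k(u_k)I\big)\eta_k+\varepsilon|\eta|_2^2.$$

Since $b_k(u_k)\ge1/\kappa$, the operator $\mathcal K^{-1}-\mathcal H$ is positive definite. This proves nonsingularity.

The map (9) is analytic and $\mathcal M$ is connected. Its Jacobian is therefore singular only on a null set. Elsewhere the map is a local diffeomorphism, so preimages of null sets are null.

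Now fix a critical point other than $u^\star$. Split its tangent space as $E_+\oplus E_0$, where $E_+\ne\{0\}$ collects the eigenvalues of modulus greater than one. Choose norms and $\iota>0$ so that the Jacobian expands $E_+$ by at least $1+3\iota$ and does not expand $E_0$. On a small closed ball, the nonlinear remainder of (9) is $\iota$-Lipschitz in the maximum of these two norms.

Suppose two orbits remain in this ball and their difference $(z_+,z_0)$ satisfies $\|z_+\|\ge\|z_0\|$. After one step, the first component has norm at least $(1+2\iota)\|z_+\|$, and the second at most $(1+\iota)\|z_+\|$. The inequality persists and the first component grows geometrically. Since both orbits are bounded, the difference must be zero.

The closed set of points whose orbits remain in the ball thus meets each translate of $E_+$ at most once. By Fubini's theorem, it is null.

The interiors of countably many such balls cover all critical points other than $u^\star$. An orbit converging to one of those points eventually enters one of the associated null sets. All iterated preimages of these sets are null, so almost every orbit converges to $u^\star$. Such an orbit eventually remains in $\mathcal U$, where (11) holds. ∎
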